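# Adversarial Cascading Bandits: Learning to Route When Links Fail Together

Claude

*Autonomous unpublished manuscript*

## Abstract

A packet travels along a route of $K$ links and is lost at the first link that fails. The sender learns only where this happened. When the $L$ links of the network fail independently, this is a well-understood cascading bandit. We study the problem with no assumption on the failures, where the only known way to approach the most reliable route is to try each of up to $L^{\Theta(K)}$ routes. We show that this is unnecessary. On every network and against every adversary, our algorithm loses at most $1+\varepsilon$ times as many packets as the best route, plus $L^{\tilde O((K^2/\varepsilon)^{1/3})}$. On a chain of parallel links, the additive term is $L^{\tilde O(\sqrt{K/\varepsilon})}$. We prove a lower bound that matches this exponent up to a factor of $\log K$, already for i.i.d. failure vectors. We also prove that a polynomial additive term forces a competitive ratio of $\Omega(\sqrt K)$.

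## 1. Introduction

In a *cascading bandit* (Kveton et al., 2015a), an agent chooses a sequence of items and observes their binary weights up to the first one that decides the reward. Routing is a natural example, and Kveton et al. (2015a) name it as a goal for the framework. The items are the links of a route, and the agent observes them up to the first failure. Kveton et al. (2015b) solve this problem for independent links.

Links are often dependent. They share conduits, power supplies, weather, and attackers. Dependence changes the optimal solution, because $K$ links that fail together lose $K$ times fewer packets than $K$ links that fail in turn. It also corrupts the feedback, because a link is observed only when all earlier links work. Without independence, two kinds of guarantees are available. The agent can compete with the number of *failed links* on the best route, which may be $K$ times its number of *lost packets*. Or it can treat every route as a separate arm. We ask how long it takes to become nearly as reliable as the best route.

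This paper has four results. First, we construct a surrogate loss that is nearly optimistic for every route, nearly exact on average, and can be estimated from experiments that many routes share. Second, we use it to design an algorithm, `SpliceExp`, which is $(1+\varepsilon)$-competitive on every network. For fixed $\varepsilon$, its additive term is $L^{o(K)}$. Third, we prove a lower bound that matches the upper bound on chains up to a logarithmic factor in the exponent. Finally, we show that no constant ratio is attainable with a polynomial additive term.

Section 2 reviews routing with independent links. Section 3 presents our problem and algorithm, and Section 4 analyzes them. Section 5 discusses related work and Section 6 concludes.

## 2. Background

A *network* has layers of nodes $0,\dots,K$, where $K\ge2$. Layer $0$ is the source and layer $K$ is the destination. The ground set $E$ contains $L$ links, each from one layer to the next. Parallel links are allowed. A *route* is a path $A=(a_1,\dots,a_K)$ from the source to the destination, and $\Theta\neq\emptyset$ is the set of routes. A *chain* is a network with one node per layer.

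The state of the network is $w\in\{0,1\}^E$, where $w(e)=1$ means that link $e$ works. The loss of route $A$ is
$$\ell(A,w)=1-\prod_{k=1}^K w(a_k).$$
If the entries of $w$ are independent, the expected loss depends only on their $L$ means, and optimistic algorithms have regret polynomial in $L$ and $K$ (Wang & Chen, 2017). For a general distribution of $w$, the means do not determine the loss, and they cannot be recovered from first failures.

## 3. Adversarial Cascading Bandits

### 3.1. Setting

At time $t$, an adversary chooses $w_t\in\{0,1\}^E$ based on the past. Simultaneously, the agent chooses a route $A_t=(a^t_1,\dots,a^t_K)$. It suffers loss $\ell(A_t,w_t)$ and observes only
$$C_t=\min\{k: w_t(a^t_k)=0\},$$
where $\min\emptyset=\infty$. An important special case is that $w_1,w_2,\dots$ are i.i.d. from an arbitrary distribution.

The layered form is not restrictive. An acyclic graph whose routes have at most $K$ links can be layered by making $K$ copies of each link, which fail together, and padding short routes with links that never fail.

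An algorithm is *$(\alpha,\beta)$-competitive* if, for all adversaries, horizons $n\ge0$, and routes $A$,
$$\mathbb E\sum_{t=1}^n\ell(A_t,w_t)\le\alpha\,\mathbb E\sum_{t=1}^n\ell(A,w_t)+\beta .$$
Its *regret* is $R(n)=\max_A\mathbb E\sum_{t=1}^n(\ell(A_t,w_t)-\ell(A,w_t))$. A $(1+\varepsilon,\beta)$-competitive algorithm has $R(n)\le\varepsilon n+\beta$.

### 3.2. Algorithm

We cut the $K$ hops into $b=\lceil K/h\rceil$ consecutive *blocks* of $h$ hops, the last of which may be shorter. The *skeleton* $\sigma(A)$ is the sequence of nodes that $A$ visits between blocks. Routes with the same skeleton can be spliced: taking each block from any one of them yields a route.

The algorithm evaluates a route $A$ by splicing a few of its blocks into $m$ *reference routes* with the same skeleton. Write $[k]=\{1,\dots,k\}$. A *probe* is a tuple $\pi=(S,k,I,J)$ such that
$$\emptyset\ne S\subseteq[m],\qquad k\in[b],\qquad J\subseteq I\subseteq[k-1],\qquad |I|\le D .$$
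Its *spliced route* takes blocks $J\cup\{k\}$ from $A$. It takes every other block from a reference route whose index is drawn uniformly from $S$, independently for each block. The probe *fires* if the first failure of the spliced route is in block $k$.

Each probe has a real coefficient $c_\pi$, and $Z=\sum_\pi|c_\pi|$. The *cell* $[A]_\pi$ is the set of routes with the same skeleton as $A$ and the same blocks $J\cup\{k\}$.

> **Algorithm 1** (`SpliceExp`). For $t=1,2,\dots$:
>
> 1. Let $u_t(A)\propto\exp[-\eta\sum_{s<t}\hat g_s(A)]$ be a distribution on $\Theta$.
> 2. Set $\Theta_t\gets\Theta$. While some cell $\mathcal C$ has $0<u_t(\mathcal C\cap\Theta_t)<\tau$, remove $\mathcal C$ from $\Theta_t$. Let $q_t=u_t(\cdot\mid\Theta_t)$.
> 3. Draw $A\sim q_t$. With probability $1-\gamma$, play $A$ and set $\hat g_t\equiv0$.
> 4. Otherwise, draw a probe $\pi$ with probability $|c_\pi|/Z$, draw $m$ reference routes i.i.d. from $q_t(\cdot\mid\sigma(A))$, and play the spliced route. For all $A'\in\Theta$, set
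> $$\hat g_t(A')=\frac{Z\operatorname{sign}(c_\pi)}{\gamma\,q_t([A]_\pi)}\,\mathbb 1\{A'\in[A]_\pi\cap\Theta_t,\ \pi\text{ fires}\}.$$

### 3.3. Initialization

The inputs are $\varepsilon\in[1/K,1]$ and the block length $h$. Let
$$m=\lceil17/\varepsilon\rceil,\quad \kappa=2m\log(32m^3b^2),\quad \rho=\max\{4,\sqrt{2b/\kappa}\},\quad D=\lceil5\kappa(\rho+1)\rceil .$$
For $p\in[1/2,1)$, define $\phi_{p,i}$ and $\lambda_r(p)$ by
$$\sum_{i=0}^D\frac{\kappa^i(\zeta-1/p)^i}{i!}=\sum_{i=0}^D\phi_{p,i}\,\zeta^i,\qquad \lambda_r(p)=\sum_{i=r}^D\phi_{p,i}\,p^{r-i}.$$
The coefficient of $\pi=(S,k,I,J)$ is
$$c_\pi=(-1)^{|S|+1+|I|-|J|}\,\lambda_{|I|}(p_S),\qquad p_S=1-\frac{|S|}{2m}.$$
Since $\lambda_0(p)=1$, we have $Z\ge1$.

Let $V$ be the largest number of nodes in layers $0,h,2h,\dots$. There are at most $L^h$ distinct blocks, and hence at most $N=V^bL^{h(D+1)}$ cells. We set
$$\gamma=\frac1{m^2},\qquad\tau=\frac1{mN},\qquad M=\frac Z{\gamma\tau},\qquad\eta=\frac1{mM^2}.$$

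## 4. Analysis

We first relate the quantity that `SpliceExp` estimates to the true loss (Section 4.1). Then we prove the upper bounds (Section 4.2) and the lower bounds (Section 4.3), and compare them (Section 4.4). All constants hidden in $O(\cdot)$ are absolute.

### 4.1. Loss Decomposition

Fix a state $w$, a route $A$, and $m$ reference routes. Let $X_j\in\{0,1\}$ indicate that all links in block $j$ of $A$ work, and let $Y^i_j$ indicate the same for reference route $i$. Let $\theta^S_j=|S|^{-1}\sum_{i\in S}Y^i_j$ and
$$H^{S,k}(p)=\prod_{j<k}\big((1-p)\theta^S_j+pX_j\big),\qquad G_k=\sum_{\emptyset\ne S\subseteq[m]}(-1)^{|S|+1}H^{S,k}(p_S).$$
The loss of $A$ is $\sum_k(1-X_k)\prod_{j<k}X_j$. The first lemma shows that $G_k$ can stand in for the product, as long as one reference route reaches block $k$.

**Lemma 1.** *Let $a$ be the number of $j<k$ with $X_j=0$.*

*(i) If $a=0$, then $G_k\in[0,1]$. If in addition some reference route works on all blocks $j<k$, then $G_k=1$.*

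*(ii) If $a\ge1$, then $|G_k|\le a2^{-a}/m$.*

Measuring $G_k$ directly would require routes that share about half of their blocks with $A$, or more. The second lemma reduces the number of shared blocks to $D$.

**Lemma 2.** *Let $H(p)=\sum_rH_rp^r$ be a product of at most $b$ factors $(1-p)\theta_j+px_j$, where $\theta_j,x_j\in[0,1]$. Let $p_0\in[1/2,1)$ and $v_0=(1-p_0)/p_0$. Then $|\lambda_r(p_0)|\le2^D$ and*
$$\Big|H(p_0)-\sum_{r=0}^D\lambda_r(p_0)H_r\Big|\le\frac{2\rho}{v_0}e^{-\kappa v_0}.$$

Both lemmas are proved in Appendix B. Together, they give the following properties of our surrogate loss.

**Theorem 1.** *Fix a state $w$ and a distribution $q$ on $\Theta$. For $A$ in the support of $q$, let*
$$g(A)=\sum_\pi c_\pi\,\mathbb P(\pi\text{ fires for }A),$$
*where the reference routes are i.i.d. from $q(\cdot\mid\sigma(A))$. Let $\mu=\sum_Aq(A)\ell(A,w)$. Then*
$$g(A)\le(1+3/m)\,\ell(A,w),\qquad \sum_Aq(A)g(A)\ge(1-4/m)\,\mu .$$

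*Proof.* Given the reference routes, probe $(S,k,I,J)$ fires with probability
$$(1-X_k)\prod_{j\in J}X_j\prod_{j\in[k-1]\setminus J}\theta^S_j .$$
By writing each factor of $H^{S,k}$ as $\theta^S_j+p(X_j-\theta^S_j)$, we see that the coefficient of $p^r$ is
$$H^{S,k}_r=\sum_{I\subseteq[k-1],\,|I|=r}\ \sum_{J\subseteq I}(-1)^{|I|-|J|}\prod_{j\in J}X_j\prod_{j\in[k-1]\setminus J}\theta^S_j .$$
Therefore $g(A)=\mathbb E\sum_k(1-X_k)\tilde G_k$, where
$$\tilde G_k=\sum_{S\ne\emptyset}(-1)^{|S|+1}\sum_{r=0}^D\lambda_r(p_S)H_r^{S,k}.$$
We have $(1-p_S)/p_S\ge|S|/(2m)$ and $\rho\le4b$. By Lemma 2 and the choice of $\kappa$,
$$|\tilde G_k-G_k|\le4m\rho\sum_{s\ge1}\big(me^{-\kappa/(2m)}\big)^s\le8m^2\rho\,e^{-\kappa/(2m)}\le\frac1{mb}.$$

If $A$ works, then $g(A)=0$. Otherwise, let $k_1$ be its first failed block. Since $\sum_{a\ge1}a2^{-a}=2$, Lemma 1(ii) gives
$$\Big|\sum_k(1-X_k)\tilde G_k-G_{k_1}\Big|\le\frac3m .$$
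The first claim follows from $G_{k_1}\le1$.

For the second claim, draw $A\sim q$. Let $\mathcal E$ be the event that $A$ fails and every reference route fails before block $k_1$. By Lemma 1(i),
$$\sum_Aq(A)g(A)\ge(1-3/m)\mu-\mathbb P(\mathcal E).$$
On $\mathcal E$, all $m+1$ routes fail and $A$ fails strictly last. The routes are i.i.d. given the skeleton, so each is equally likely to fail strictly last. Thus $\mathbb P(\mathcal E)\le\mathbb P(\text{all fail})/(m+1)\le\mu/m$. ∎

### 4.2. Upper Bounds

**Theorem 2.** *For any network, any $\varepsilon\in[1/K,1]$, and any integer $1\le h\le\varepsilon K$, `SpliceExp` is $(1+\varepsilon,\beta)$-competitive with*
$$\log\beta=O\Big(\frac Kh\log V+\sqrt{\frac{hK}\varepsilon}\,\log K\,\log L\Big).$$
*In particular:*

*(a) on every network, $h=\lfloor(\varepsilon K)^{1/3}\rfloor$ gives $\beta=L^{O((K^2/\varepsilon)^{1/3}\log K)}$;*

*(b) on every chain, $h=1$ gives $\beta=L^{O(\sqrt{K/\varepsilon}\,\log K)}$.*

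*Proof.* The full argument is in Appendix A and has three steps. First, the removal of light cells bounds the estimates and keeps them nearly optimistic. Second, a spliced route fails only if one of its $m+1$ sources fails, so the cost of exploration is proportional to the loss. Third, the estimates vanish when the packet is delivered, so their second moment is also proportional to the loss. Theorem 1 then turns the guarantee of exponential weights into the claim. ∎

### 4.3. Lower Bounds

We use a chain with $B\ge K^3$ links per hop. Then $L=KB$ and $B/K\ge\sqrt L$.

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds on this chain, even if the states $w_t$ are i.i.d.*

*(a) For $1/K\le\varepsilon\le\varepsilon_0$, any $(1+\varepsilon,\beta)$-competitive algorithm has*
$$\beta\ge L^{c\sqrt{K/\varepsilon}-1}-1 .$$
*Moreover, for each $n\le L^{c\sqrt{K/\varepsilon}-1}$, any algorithm has $R(n)\ge\varepsilon n/2$ on some instance.*

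*(b) For $\alpha\ge1$, any $(\alpha,\beta)$-competitive algorithm has $\beta\ge L^{c\sqrt K/\alpha-1}-1$.*

Our instances hide a route $A^*$. For a route $A$, let $z_k=\mathbb 1\{a_k=a^*_k\}$ and $|z|=\sum_kz_k$. A *pattern* is a sequence $f=(f_1,\dots,f_K)$, where $f_k$ is one of the functions $0$, $1$, $z_k$, and $1-z_k$. We call the last two *literals*.

A pattern defines a state. At hop $k$, the hidden link has weight $f_k(1)$ and all other links have weight $f_k(0)$. A route survives its first $k$ hops exactly when $f_{\le k}(z)=\prod_{j\le k}f_j(z_j)$ equals one.

Let $f$ be a pattern without zeros, whose literals are at hops $k_1<\dots<k_r$. Its $i$-th *companion* $f^{(i)}$ equals $1$ before hop $k_i$, equals $1-f_{k_i}$ at hop $k_i$, and agrees with $f$ afterwards. For all $k$ and $z$,
$$f_{\le k}(z)+\sum_{i=1}^rf^{(i)}_{\le k}(z)=1+|\{i:k_i>k\}|. \tag{1}$$
Indeed, the companions with $k_i>k$ contribute one each, and the remaining ones telescope to $1-f_{\le k}(z)$. The right-hand side does not depend on $z$, so the companions conceal $f$ from the agent.

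**Lemma 3.** *Suppose that, under some distribution on patterns, the feedback has the same law for all $z$ with $|z|<D_0$. Let $\mu_0$ be the expected loss of these routes and $\mu_1$ be that of $A^*$. If $\mu_0-\alpha\mu_1\ge\Delta>0$ and $n\le\Delta L^{D_0/2}/2$, then for any algorithm there is an $A^*$ such that*
$$\mathbb E\sum_{t=1}^n\ell(A_t,w_t)-\alpha n\mu_1\ge\Delta n/2 .$$
*Consequently, any $(\alpha,\beta)$-competitive algorithm has $\beta\ge\Delta^2L^{D_0/2}/4-1$.*

*Proof.* Draw $A^*$ uniformly. Run a copy of the algorithm on i.i.d. feedback from the common law. Its routes are independent of $A^*$, so each has $|z|\ge D_0$ with probability at most $(K/B)^{D_0}\le L^{-D_0/2}$. Couple the copy with the real run until the first such route. The runs differ with probability at most $\Delta/2$, so the real expected loss, averaged over $A^*$, is at least $n(\mu_0-\Delta/2)$. The last claim follows by taking the largest admissible $n$. ∎

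Part (a) rests on the following polynomial, which we construct in Appendix B. In this lemma and its application, $m$ is a new parameter.

**Lemma 4.** *There is an absolute constant $c_1\ge1$ such that, for all integers $m,d\ge1$, some polynomial $\Psi(p)=\sum_{i,j}\nu_{ij}\,p^i(1-p)^j$ satisfies:*

*(i) $\Psi(1)=1$ and $p^{md}$ divides $\Psi$;*

*(ii) $\nu_{ij}=0$ whenever $i+j>c_1md^2$;*

*(iii) $\sum_{i,j}(i+j+1)|\nu_{ij}|\le c_1m$.*

*Proof of Theorem 3.* Part (b) is proved in Appendix A. For part (a), let $\varepsilon_0=1/(4c_1)$ and
$$m=\lfloor1/(4c_1\varepsilon)\rfloor,\qquad d=\big\lfloor\sqrt{(K-1)/(c_1m)}\big\rfloor .$$
Then $m,d\ge1$ and $D_0=md\ge\sqrt{K/\varepsilon}/(12c_1)$.

Take $\nu$ from Lemma 4. For each $(i,j)$ with $\nu_{ij}\neq0$, let $f^{ij}$ be a random pattern on the first $K-1$ hops. It has $i$ literals $z_k$ and $j$ literals $1-z_k$ at uniformly random distinct hops, and ones elsewhere. Give mass $|\nu_{ij}|$ to $f^{ij}$ and to each of its $i+j$ companions, and normalize by the total mass $W\le c_1m$.

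At hop $K$, all links have the same weight. In $f^{ij}$, this weight is $\mathbb 1\{\nu_{ij}>0\}$. In a companion, it is a fair coin flip.

By (1), the probability of surviving $k\le K-1$ hops does not depend on $z$, and the probability of delivery is
$$\frac{\sum_{i,j}|\nu_{ij}|+\Phi(z)}{2W},\qquad \Phi(z)=\sum_{i,j}\nu_{ij}\,\mathbb E f^{ij}_{\le K-1}(z).$$
The value $\Phi(z)=\Phi_r$ depends only on the number $r$ of ones among $z_1,\dots,z_{K-1}$. Averaging over independent Bernoulli$(p)$ coordinates gives
$$\sum_r\binom{K-1}r\Phi_r\,p^r(1-p)^{K-1-r}=\Psi(p).$$
Hence $\Phi_r=0$ for $r<D_0$, and $\Phi_{K-1}=1$.

So all routes with $|z|<D_0$ have the same feedback law, and $\mu_0-\mu_1=1/(2W)\ge2\varepsilon$. Lemma 3 applies with $\alpha=1+\varepsilon$ and $\Delta=\varepsilon$. Both claims follow, since $\varepsilon^2/4\ge1/L$. ∎

### 4.4. Discussion

**The exponent on chains.** By Theorems 2(b) and 3(a), the best additive term on the chain of Section 4.3 is $L^{\tilde\Theta(\sqrt{K/\varepsilon})}$. We can also solve for $\varepsilon$ in terms of $n$. For absolute constants $c',c''>0$ and $c''\sqrt K\le\log_Ln\le c'K$, the minimax regret $R^*(n)$ satisfies
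$$c'\,\frac{nK}{(\log_Ln)^2}\le R^*(n)\le c''\,\frac{nK\log^2K}{(\log_Ln)^2}.$$
This holds for both i.i.d. and adversarial states. The difficulty therefore comes from dependence between links, and not from changes over time.

**General networks.** Theorem 2(a) gives $\beta=L^{o(K)}$ whenever $\varepsilon K/\log^3K\to\infty$. Theorem 3(a) gives $\beta=L^{\Omega(K)}$ in the worst case at $\varepsilon=1/K$. Up to logarithmic factors, $1/K$ is thus the accuracy at which an exponent linear in $K$ becomes unavoidable.

**The value of the feedback.** Suppose that the agent sees only whether the packet arrives, and that only the links of one hidden route work. The agent must then search through the $B^K$ routes, so $\beta\ge(B^K-1)/2$ for every $\alpha$. For a constant ratio $\alpha>1$, observing the first failure reduces the exponent from $\Theta(K)$ to $\tilde\Theta(\sqrt K)$.

**Polynomial convergence.** By Theorem 3(b), $\beta=L^{O(1)}$ forces $\alpha=\Omega(\sqrt K)$. The polynomial guarantees for independent links do not extend to general distributions, even if we allow a constant-factor approximation and unlimited computation.

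## 5. Related Work

Cascading bandits were proposed by Kveton et al. (2015a) and extended to routing by Kveton et al. (2015b). Wang & Chen (2017) sharpened the bounds for triggered feedback, and Vial et al. (2022) found the minimax rate for ranking. Hu & Ghuge (2026) and Zhuo & Nagarajan (2026) obtain near-optimal regret for broad classes of monotone probing problems. In all of these results, the expected reward is determined by the marginal distributions of the items.

Awerbuch & Mansour (2003) and Awerbuch et al. (2005) studied routing with adversarial failures and first-failure feedback, and their model is the closest to ours. Awerbuch & Kleinberg (2004) and György et al. (2007) studied losses that are additive along the route. These works seek polynomial convergence. To our knowledge, none of them attains ratio $1+\varepsilon$ in lost packets, and Theorem 3 shows that this is impossible with a polynomial additive term. Exp3 (Auer et al., 2002) has vanishing average regret, at a cost polynomial in $|\Theta|$.

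Han et al. (2021) proved exponential lower bounds for non-linear combinatorial bandits in which only the reward is observed. Kwon et al. (2024) learn latent MDPs, which include mixtures of independent failure models, at a cost exponential in the number of mixture components. We do not limit this number.

Several of our tools are borrowed. The $\sqrt K$ threshold for recovering the probability of a union from small intersections is due to Linial & Nisan (1990). Their estimator needs joint failure probabilities, which first failures do not reveal. Lemma 2 follows the complex-analytic approach to population recovery (Polyanskiy et al., 2017; De et al., 2020). Interpolation weights supported on squares come from Špalek (2008). Step 2 of `SpliceExp` is the freezing technique of Allenberg et al. (2006) and Lykouris et al. (2018). As far as we know, the surrogate in Lemma 1 and Theorem 1, the use of companions to conceal a route, and the amplification in Lemma 4 are new.

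## 6. Conclusions

We show that a nearly optimal route can be learned from first failures, under arbitrary dependence, with an exponent that is sublinear in the length of the route. On chains, we determine this exponent up to a logarithmic factor.

Three gaps remain. On general networks and for fixed $\varepsilon$, we place the worst-case exponent only between $K^{1/2}$ and $\tilde O(K^{2/3})$. We do not know whether ratio $O(\sqrt K)$ is attainable with a polynomial additive term. Finally, our results concern the number of packets and not computation. `SpliceExp` keeps a weight for every route, and finding the best route is NP-hard even for a known distribution, because the problem on chains contains MAX-2-AND.

## A. Proofs of Main Theorems

### A.1. Proof of Theorem 2

Let $\mathbb E_t$ be the expectation given the past and $w_t$. Let $\ell_t=\ell(A_t,w_t)$. Let $g_t$ and $\mu_t$ be the quantities of Theorem 1 for $q_t$ and $w_t$.

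**The estimates.** Step 2 removes each cell at most once, and each removal costs mass less than $\tau$. So $u_t(\Theta_t)\ge1-1/m$. Every cell that meets $\Theta_t$ has $q_t$-mass at least $\tau$, and a probe fires only if the packet is lost. Therefore
$$|\hat g_t(A)|\le M\ell_t\quad\text{for all }A. \tag{2}$$

The law of the spliced route depends on the drawn route only through its cell. So $\mathbb E_t\hat g_t(A)=g_t(A)$ for $A\in\Theta_t$, while $\hat g_t(A)=0$ for $A\notin\Theta_t$. By Theorem 1, for every $A\in\Theta$,
$$\mathbb E_t\hat g_t(A)\le(1+3/m)\,\ell(A,w_t),\qquad \mathbb E_t\langle u_t,\hat g_t\rangle\ge(1-5/m)\,\mu_t. \tag{3}$$

**The cost of exploration.** The drawn route and each reference route have marginal law $q_t$. The spliced route fails only if one of them does. Thus
$$\mathbb E_t\ell_t\le(1-\gamma)\mu_t+\gamma(m+1)\mu_t=(1+1/m)\,\mu_t .$$
Together with (3), this gives $\mathbb E_t\langle u_t,\hat g_t\rangle\ge(1-6/m)\,\mathbb E_t\ell_t$.

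**Exponential weights.** By (2), $|\eta\hat g_t|\le1$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$, the logarithm of the total weight increases at time $t$ by at most $-\eta\langle u_t,\hat g_t\rangle+\eta^2M^2\ell_t$. It starts at $\log|\Theta|\le K\log L$ and ends at no less than $-\eta\sum_t\hat g_t(A)$. So, for any $A$,
$$\sum_{t=1}^n\langle u_t,\hat g_t\rangle\le\sum_{t=1}^n\hat g_t(A)+\frac{K\log L}\eta+\frac1m\sum_{t=1}^n\ell_t .$$
Taking expectations,
$$(1-7/m)\,\mathbb E\sum_{t=1}^n\ell_t\le(1+3/m)\,\mathbb E\sum_{t=1}^n\ell(A,w_t)+\frac{K\log L}{\eta}.$$
Since $m\ge17/\varepsilon$, we have $(m+3)/(m-7)\le1+\varepsilon$ and $m/(m-7)\le2$. So `SpliceExp` is $(1+\varepsilon,\beta)$-competitive with $\beta=2mM^2K\log L$.

**The size of $\beta$.** There are at most $2^mb(2b)^D$ probes, so $Z\le2^mb(4b)^D$ by Lemma 2. Since $M=m^3ZN$, $m\le D$, and $b\le K\le L$,
$$\log\beta=O(b\log V+hD\log L).$$
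Now $\kappa=O(\varepsilon^{-1}\log K)$ and $b\le2K/h$. The condition $h\le\varepsilon K$ gives $1/\varepsilon\le\sqrt{K/(h\varepsilon)}$. Hence
$$D=O(\kappa+\sqrt{b\kappa})=O\big(\sqrt{K/(h\varepsilon)}\,\log K\big),$$
which proves the general bound. Part (a) follows from $V\le L$, after deleting isolated nodes, and part (b) from $V=1$. ∎

### A.2. Proof of Theorem 3(b)

For a finite set $\mathcal T$ of nonnegative integers that contains $0$, let $\omega_0=1$ and
$$\omega_x=-\prod_{y\in\mathcal T\setminus\{0,x\}}\frac y{y-x}\qquad\text{for }x\in\mathcal T\setminus\{0\}.$$
By Lagrange interpolation at the nonzero points of $\mathcal T$,
$$\sum_{x\in\mathcal T}\omega_xP(x)=0\quad\text{for every polynomial }P\text{ of degree at most }|\mathcal T|-2. \tag{4}$$
We also use that, for $1\le j\le d$,
$$\prod_{i\in[d]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac{2\,(d!)^2}{(d-j)!\,(d+j)!}\le2. \tag{5}$$

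Let $s=\lceil32\alpha\rceil$ and $d=\lfloor\sqrt K/s\rfloor$. If $d=0$, the claim is trivial for $c\le1/66$. Otherwise, let $\mathcal T=\{0,1,s\}\cup\{s^2j^2:j\in[d]\}$. Then $\omega_1<0$ and
$$0<\omega_s=\frac1{s-1}\prod_{j=1}^d\Big(1-\frac1{sj^2}\Big)^{-1}\le\frac2s .$$
By (5),
$$|\omega_{s^2j^2}|\le\frac{2s}{(s^2j^2-1)(s^2j^2-s)}\le\frac8{s^3j^4}.$$
Therefore
$$\delta:=\omega_s+\sum_{j=1}^ds^2j^2|\omega_{s^2j^2}|\le\frac{16}s\le\frac1{2\alpha}.$$

For $x\in\mathcal T$, let $f^x$ be a random pattern with literals $1-z_k$ at $x$ uniformly chosen hops, and ones elsewhere. If $\omega_x>0$, give mass $\omega_x$ to $f^x$. If $\omega_x<0$, give mass $|\omega_x|$ to each of its $x$ companions, and none to $f^x$. Since $\sum_x\omega_x=0$, we have $|\omega_1|\le1+\delta$. So the total mass is $W\le2+2\delta\le3$, and we normalize by it.

By (1), the probability of surviving $k$ hops is $W^{-1}\sum_x\omega_x\mathbb Ef^x_{\le k}(z)$ plus a term that does not depend on $z$. If $z$ has $r$ ones among its first $k$ coordinates, then
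$$\mathbb Ef^x_{\le k}(z)=\binom{K-x}r\Big/\binom Kr ,$$
which is a polynomial of degree $r$ in $x$. By (4), the sum vanishes whenever $|z|\le d$, so all such routes have the same feedback law. For the hidden route and $k=K$, the sum is $\omega_0=1$. Thus $\mu_0-\mu_1=1/W$.

The hidden route works in $f^0$ and in the only companion of $f^1$. So $\mu_1\le\delta/W$, and
$$\mu_0-\alpha\mu_1\ge(1-\alpha\delta)/W\ge1/6 .$$
Apply Lemma 3 with $\Delta=1/6$ and $D_0=d+1\ge\sqrt K/(33\alpha)$. The claim follows because $L\ge K\ge s^2>144$. ∎

## B. Technical Lemmas

**Proof of Lemma 1.** Color the blocks $j<k$ independently. Each color $i\in[m]$ has probability $1/(2m)$, and color $0$ has probability $1/2$. Let $X^{(i)}$ and $Y^{(i)}$ be the products of $X_j$ and of $Y^i_j$ over the blocks of color $i$. By the independence of the colors,
$$H^{S,k}(p_S)=\mathbb E\Big[X^{(0)}\prod_{i\in S}Y^{(i)}\prod_{i\in[m]\setminus S}X^{(i)}\Big].$$
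Summing over $S$ with signs,
$$G_k=\mathbb E\Big[X^{(0)}\prod_{i=1}^mX^{(i)}-X^{(0)}\prod_{i=1}^m\big(X^{(i)}-Y^{(i)}\big)\Big].$$
If $a=0$, then $G_k=\mathbb P(Y^{(i)}=1\text{ for some }i)$, which proves (i).

If $a\ge1$, the first term is zero. The second has absolute value at most one. It is nonzero only if no failed block of $A$ has color $0$, and $X^{(i)}\ne Y^{(i)}$ for all $i\in[m]$.

Condition on the colors of the blocks with $X_j=1$. Let $U$ be the set of $i\in[m]$ such that $Y^i_j=1$ for all such blocks $j$ of color $i$. Suppose that the second term is nonzero. If some failed block of $A$ has color $i$, then $X^{(i)}=0$, so $Y^{(i)}=1$ and $i\in U$. If none has color $i$, then $X^{(i)}=1$, so $Y^{(i)}=0$ and $i\notin U$.

Thus the set of colors of the $a$ failed blocks is exactly $U$. This requires $|U|\le\min\{a,m\}$, and then it has conditional probability at most $(|U|/(2m))^a\le a2^{-a}/m$. ∎

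**Proof of Lemma 2.** Substitute $p=1/(1+v)$ and let
$$\hat H(v)=\prod_j\frac{\theta_jv+x_j}{1+v}=\sum_rH_r(1+v)^{-r},\qquad \phi(v)=\sum_{i=0}^D\frac{\kappa^i(v-v_0)^i}{i!}.$$
Note that $v_0\in(0,1]$, $\hat H(v_0)=H(p_0)$, and $\phi(v_0)=1$. Let $\xi=\kappa(\rho+1)$, so that $2^D\ge e^{3\xi}$.

The circle $|v-v_0|=\rho+1$ encloses both $v_0$ and $-1$. Expanding $\phi$ in powers of $\zeta=1+v$ shows that
$$\frac1{2\pi\mathrm i}\oint\frac{\phi(v)}{(1+v)^r(v-v_0)}\,dv$$
over this circle equals $\lambda_r(p_0)$ for $r\le D$, and zero for $r>D$. On the circle, $|1+v|\ge1$ and $|\phi|\le e^\xi$. Hence $|\lambda_r(p_0)|\le2^D$.

Let $\Gamma$ be the boundary of the half-disc $\{|v|\le\rho,\ \operatorname{Re}v\le0\}$. It encloses $-1$ but not $v_0$. By the residue theorem,
$$\sum_{r=0}^D\lambda_r(p_0)H_r-H(p_0)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\hat H(v)\phi(v)}{v-v_0}\,dv. \tag{6}$$

Let $y=-\operatorname{Re}v$. We claim that $|\hat H(v)|\le e^{\kappa y}$ on $\Gamma$. On the imaginary axis, this holds because $|\theta_jv+x_j|\le|1+v|$. On the arc, convexity in $(\theta_j,x_j)$ gives $|\theta_jv+x_j|\le\max\{\rho,|1+v|\}$. Since $2y/\rho^2\le1/2$,
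$$|1+v|^2\ge\rho^2(1-2y/\rho^2)\ge\rho^2e^{-4y/\rho^2}.$$
So $|\hat H(v)|\le e^{2by/\rho^2}\le e^{\kappa y}$, as claimed.

On $\Gamma$ we have $\kappa|v-v_0|\le\xi$, and therefore
$$|\phi(v)-e^{\kappa(v-v_0)}|\le\sum_{i>D}\xi^i/i!\le2^{-D}e^{2\xi}\le e^{-\xi}.$$
It follows that $|\hat H\phi|\le e^{-\kappa v_0}+e^{\kappa\rho-\xi}\le2e^{-\kappa v_0}$ on $\Gamma$. Finally, $\Gamma$ has length at most $2\pi\rho$, and $|v-v_0|\ge v_0$ on it. Substituting into (6) proves the lemma. ∎

**Proof of Lemma 4.** Take the weights $\omega_x$ of Appendix A.2 for $\mathcal T=\{0,2,3\}\cup\{j^2:j\in[d]\}$. By their definition and (5),
$$|\omega_{j^2}|\le\frac{12}{|(j^2-2)(j^2-3)|},\quad |\omega_2|=3\prod_{j=1}^d\frac{j^2}{|j^2-2|},\quad|\omega_3|=2\prod_{j=1}^d\frac{j^2}{|j^2-3|}.$$
Both products converge as $d\to\infty$, so $\sum_x2x|\omega_x|\le c_0$ for an absolute constant $c_0\ge1$. Let
$$\Lambda(u)=\sum_x\omega_xu^{2x}=1+u^2Q(u).$$
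By (4), the derivatives of $\Lambda$ of orders $0,\dots,d$ vanish at $u=1$. So $p^d$ divides $\Lambda(1-p)$.

Write $\|\cdot\|$ for the sum of the absolute values of the coefficients of a polynomial. This norm is submultiplicative. We have $\deg Q\le6d^2$, $\|Q\|\le c_0$, and $\|Q'\|\le c_0$.

Let $r=\lceil32ec_0\rceil m$ and $F_k(p)=(\frac{1+p}2)^r(1-p)^{2k}$. Define
$$\Psi(p)=\Big(\frac{1+p}2\Big)^r\Lambda(1-p)^m=\sum_{k=0}^m\binom mkF_k(p)\,Q(1-p)^k .$$
The first expression shows (i). Let $\nu_{ij}$ be the coefficient of $p^iu^j$ in $\sum_k\binom mkF_k(p)Q(u)^k$. This polynomial has total degree at most $r+2m+6md^2$, which gives (ii).

For (iii), the unimodality of the binomial coefficients gives
$$\Big\|\Big(\frac{1+p}2\Big)^l(1-p)\Big\|=2^{1-l}\binom l{\lfloor l/2\rfloor}\le\frac2{\sqrt l}.$$
For $1\le k\le m$, the polynomial $F_k$ is the product of $2k$ such factors, with $l=\lfloor r/(2k)\rfloor\ge r/(4k)$, and a factor of norm one. Hence $\|F_k\|\le(16k/r)^k$. Using $\binom mk\le(em/k)^k$,
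$$\binom mk\|F_k\|\,c_0^k\le\Big(\frac{16ec_0m}r\Big)^k\le2^{-k},$$
and this also holds for $k=0$. Finally, $\deg F_k=r+2k$, $\|Q^k\|\le c_0^k$, and $\|(Q^k)'\|\le kc_0^k$. Therefore
$$\sum_{i,j}(i+j+1)|\nu_{ij}|\le\sum_{k\ge0}(r+3k+1)2^{-k}=2r+8=O(m).\qquad∎$$
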